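# Informed reversible jump with normal proposals: exact asymptotic efficiency in random-design robust regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed reversible jump algorithms switch models by drawing new parameters from a normal approximation to their posterior distribution. We determine how well this can be done in robust linear regression when the number $d$ of covariates grows with the sample size $n$. We assume independent, identically distributed, symmetric sub-Gaussian covariates and a flat prior on the coefficients and the log-scale. The error density is correctly specified, has a Lipschitz logarithm, and satisfies mild tail and continuity conditions. It need not be log-concave or everywhere differentiable. For all $d\le n/2$, we prove that the total variation distance from the posterior to the nearest normal distribution is $2\Phi(\sqrt{v}/2)-1+o_P(1)$, where $v$ is an explicit function of $n$, $d$ and the error density. The same quantity gives the best mean acceptance probability of a switch between two correct models, for bounded ideal acceptance ratios and normal proposals that ignore the current parameters. The posterior is asymptotically normal if and only if $v\to0$. This means $d=o(n^{1/3})$ for the log-Pareto-tailed errors of wholly-robust regression, $d=o(n^{3/5})$ for Huber errors and $d=o(n^{2/3})$ for Student errors.

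## 1 Introduction

### 1.1 Informed reversible jump algorithms

A reversible jump (RJ) algorithm (Green, 1995) samples a model indicator $k$ together with the parameters of Model $k$. Let $\pi(k\mid \mathbf D_n)$ be the posterior probability of Model $k$ and $\pi_k$ the posterior density of its parameters.

The informed RJ of Gagnon (2021) draws a model $k'$ from a distribution $g(k,\cdot)$ built on the locally-balanced principle of Zanella (2020). It then draws parameters $x'$ from a normal density $q_{k'}$, independently of the current parameters $x$. The switch is accepted with probability

$$
1\wedge R\,\frac{\pi_{k'}(x')\,q_k(x)}{\pi_k(x)\,q_{k'}(x')},\qquad R:=\frac{\pi(k'\mid \mathbf D_n)\,g(k',k)}{\pi(k\mid \mathbf D_n)\,g(k,k')}. \tag{1}
$$

The ideal sampler, which proposes from $\pi_{k'}$ itself, accepts with probability $1\wedge R$. Gagnon (2021) proves convergence to the ideal sampler when the dimensions are fixed and Bernstein–von Mises theorems hold.

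### 1.2 Problems with normal proposals

The application in that paper is wholly-robust regression, with the log-Pareto-tailed normal (LPTN) errors of Desgagné (2015). With 97 observations and eight covariates, the sampler accepts 67% of its switches, against 88% for the ideal one. Most of the gap is attributed to the non-normal shape of the posteriors. For a correct model of fixed dimension, Le Cam's theorem gives asymptotic normality. It does not say how large $n$ must be relative to $d$, or whether better means and covariances could close the gap.

The literature on growing dimension mostly gives sufficient conditions for a particular normal approximation. For smooth models, work starting with Ghosal (1999) has led to the condition $d^2=o(n)$ (Katsevich, 2023b; Kasprzak, Giordano and Broderick, 2025). This cannot be improved in general for the Laplace approximation (Katsevich, 2023a). For non-smooth models, Belloni and Chernozhukov (2009) and Tang and Yang (2022) give more restrictive sufficient conditions. Up to logarithms, the exponents $2/3$ and $1/3$ appear in sufficient conditions for the normality of contrasts of M-estimators, with smooth and discontinuous scores respectively (Portnoy, 1985; He and Shao, 2000).

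The closest work is Pitt (2026). It obtains a log-normal limit for the weights of the Laplace proposal, and the resulting acceptance probability, when $d=O(\sqrt n)$ and the cubic Taylor term dominates. It does not optimize over normal distributions, and the LPTN likelihood has no such expansion.

### 1.3 Objectives

Our first objective is the exact asymptotic distance between the posterior and the set of *all* normal distributions. Under the assumptions of Section 2, one formula gives this distance for smooth and rough error densities alike, throughout the range $d\le n/2$. It provides a necessary and sufficient condition for posterior normality and describes the whole transition.

Our second objective is the best performance of the switch (1). We show that the optimal normal proposals behave like the ideal sampler with normal noise added to its log acceptance ratio, and we compute the variance of that noise.

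### 1.4 Organization of the paper

Section 2 sets out the framework, Section 3 states the two theorems, and Section 4 evaluates them for common robust models. Section 5 discusses their scope. Appendix A contains auxiliary results and Appendix B the main proofs.

## 2 Framework

### 2.1 Specification of the models

Consider the regression

$$
y_i=\alpha+c_i^T\beta+e^{\zeta}\varepsilon_i,\qquad i=1,\dots,n,
$$

with $\beta\in\mathbb R^d$ and a flat prior on $x=(\alpha,\zeta,\beta)$. This is the parameter prior used by Gagnon (2021). We denote the posterior by $\pi_n$ and the matrix with rows $c_i^T$ by $\mathbf C$. Probabilities refer to data generated from the model at an arbitrary parameter value.

**Assumption 1.** The entries of $\mathbf C$ are independent copies of a fixed symmetric sub-Gaussian variable with variance 1. The errors are independent of each other and of $\mathbf C$, with a fixed known density $f=e^{-\rho}$.

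The next condition bounds the score and keeps the roughness of $f$ away from its far tails.

**Assumption 2.** The function $\rho$ is Lipschitz, and $\psi:=\rho'$ satisfies $\mathbb E[\varepsilon^2\psi(\varepsilon)^2]<\infty$. Outside some compact interval, $\rho$ has a third weak derivative that is square integrable with respect to Lebesgue measure.

We write $I:=\mathbb E[\psi(\varepsilon)^2]$ for the Fisher information for location.

### 2.2 A measure of non-normality

Let $G$ be a standard normal variable and $\Phi$ its distribution function. For $w>0$, define

$$
V(w):=\int \min_{a_0,a_1,a_2}\mathbb E\big[\{\rho(r+wG)-a_0-a_1G-a_2G^2\}^2\big]\,f(r)\,dr .
$$

This is the mean squared error of the best quadratic fit to the log-density at resolution $w$. The relevant resolution is the nominal standard error of a fitted value, so we set

$$
w_n:=\sqrt{\frac{d}{nI}},\qquad v(n,d):=n\,V(w_n). \tag{2}
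$$

The last condition asks for a logarithmic amount of continuity of the score. It holds if $\psi$ is locally of bounded variation, or locally Hölder of any order.

**Assumption 3.** $V(w)=o\{w^2/\log(1/w)\}$ as $w\to0$.

## 3 Asymptotic result and analysis

### 3.1 Asymptotic result

**Theorem 1 (Distance to normality).** *Under Assumptions 1–3, for any sequence $1\le d\le n/2$,*

$$
\inf_{q\ \mathrm{normal}}\mathrm{TV}(\pi_n,q)=2\Phi\Big(\tfrac12\sqrt{v(n,d)}\Big)-1+o_P(1).
$$

*If $v(n,d)\to v<\infty$, there are data-dependent normal densities $\gamma_n$ that attain this limit. Under $\gamma_n$, the law of $\log(\pi_n/\gamma_n)$ converges weakly, in probability, to $\mathcal N(-v/2,v)$.*

The infimum is taken for each data set, so it covers every way of fitting a mean and a covariance matrix, including pilot runs of unlimited length. An invertible affine transformation of the covariates acts affinely on the posterior. The theorem therefore also holds for Gaussian covariates with any mean and any nonsingular covariance.

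The proof uses the fact that the residuals at a posterior draw have the same law as the errors. Derivatives of a smoothed log-posterior at such a draw are thus sums of independent terms. A weighted sum of their squared norms, over all orders, has a Lipschitz logarithm, which lets us transfer these calculations to a normal reference measure. There they determine the variance of the part of the log-posterior that is orthogonal to quadratics. Stein's method shows that this part is asymptotically normal and independent of every quadratic, so no change of mean or covariance can remove it.

### 3.2 Analysis of the limiting RJ

Now let Models $k$ and $k'$ be given by two non-random subsets of the covariates, not necessarily nested. When $x\sim\pi_k$, the mean of (1) is

$$
a(R;q_k,q_{k'})=\iint \{\pi_k(x)q_{k'}(x')\}\wedge\{R\,\pi_{k'}(x')q_k(x)\}\,dx\,dx' .
$$

Define $A(R,0):=1\wedge R$ and, for $v>0$,

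$$
A(R,v):=\mathbb E\big[1\wedge Re^{\sqrt vG-v/2}\big]
=\Phi\Big(\frac{\log R}{\sqrt v}-\frac{\sqrt v}2\Big)+R\,\Phi\Big(-\frac{\log R}{\sqrt v}-\frac{\sqrt v}2\Big).
$$

This is the acceptance function of the penalty method of Ceperley and Dewing (1999).

**Theorem 2 (Optimal model switch).** *Suppose that Assumptions 1–3 hold and that the two models have $1\le d_k,d_{k'}\le n/2$ covariates. Suppose that the true coefficients omitted by each model have Euclidean norm $O(e^{\zeta}/\sqrt n)$, where $e^\zeta$ is the true scale. Then, for every $R_0<\infty$,*

$$
\sup_{0<R\le R_0}\Big|\sup_{q_k,q_{k'}\ \mathrm{normal}}a(R;q_k,q_{k'})-A\big(R,\ v(n,d_k)+v(n,d_{k'})\big)\Big|\longrightarrow0
$$

*in probability. A single pair of proposals is asymptotically optimal for all these $R$.*

The convergence is uniform in $R$, so the model prior and $g$ may be chosen in any data-dependent way that keeps $R$ bounded. For $v>0$, we have $A(R,v)<1\wedge R$. When $\log R$ is bounded, normal proposals can therefore match the ideal sampler if and only if $v(n,d_k)+v(n,d_{k'})\to0$. When this sum diverges, the acceptance probability vanishes for all normal proposals. At $R=1$, the optimum is

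$$
2\Phi\Big(-\tfrac12\sqrt{v(n,d_k)+v(n,d_{k'})}\Big)+o_P(1).
$$

## 4 Application: wholly-robust and other regressions

**Proposition 1.** *Suppose that Assumption 2 holds and that $\rho$ is $C^3$ except at finitely many points $t_j$, where its first three derivatives have finite one-sided limits. Let $b_j$ and $b'_j$ be the jumps of $\rho'$ and $\rho''$ at $t_j$. Then Assumption 3 holds and, as $d/n\to0$,*

$$
v(n,d)\sim
\begin{cases}
\dfrac{\sum_j f(t_j)\,b_j^2}{12\sqrt\pi\, I^{3/2}}\Big(\dfrac{d^3}{n}\Big)^{1/2}, & \text{if some } b_j\ne0,\\[3mm]
\dfrac{\sum_j f(t_j)\,b_j'^2}{10\sqrt\pi\, I^{5/2}}\Big(\dfrac{d^5}{n^3}\Big)^{1/2}, & \text{if all } b_j=0 \text{ and some } b_j'\ne0,\\[3mm]
\dfrac{\mathbb E[\rho'''(\varepsilon)^2]}{6I^3}\,\dfrac{d^3}{n^2}, & \text{otherwise.}
\end{cases}
$$

The LPTN density is normal on $[-\tau,\tau]$ and log-Pareto outside. With the tuning used by Gagnon (2021), $\tau\approx1.96$ and the score jumps by about $1.65$ at $\pm\tau$. It therefore belongs to the first case. Table 1 lists the consequences of Theorem 1.

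**Table 1.** Critical dimensions under Assumption 1.

| Error density | Asymptotic normality holds if and only if |
|---|---|
| LPTN, Laplace, asymmetric Laplace | $d=o(n^{1/3})$ |
| Huber | $d=o(n^{3/5})$ |
| Student, logistic | $d=o(n^{2/3})$ |

Intermediate exponents also occur. A single singularity $|t|^a$ in an otherwise smooth $\rho$, with $1<a<5/2$ and $a\neq2$, has a Fourier transform of order $|\xi|^{-a-1}$. Lemma 2 below then gives $V(w)\asymp w^{2a+1}$, so the critical dimension is $n^{(2a-1)/(2a+1)}$.

The differences can be large. Proposition 1 gives $v\sim\sqrt{d^3/n}/(6\sqrt\pi)$ for Laplace errors and $v\sim3d^3/(35n^2)$ for logistic errors, although both have exponential tails. For two models with $d=10^3$, $n=10^6$ and $R=1$, the limiting formula gives optimal acceptance probabilities of about 22% and 99.5%.

## 5 Discussion

In our framework, the best performance of a normal proposal is determined by one number, $v(n,d)$. For wholly-robust regression, the obstacle is the kink where the tails are attached, and not the weight of the tails. Any fixed smoothing of the two junctions that leaves the far tails intact moves the critical dimension from $n^{1/3}$ to $n^{2/3}$.

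The results assume a correctly specified error density and a random design. They concern the best normal proposal, so for proposals centred at a mode they give an upper bound on efficiency. They do not cover moves that reuse the current parameters, such as those of Green (2003), or annealed moves. They also do not give the rate at which acceptance vanishes when $v(n,d)\to\infty$.

## Appendix A. Auxiliary results

By equivariance, we take the true parameter to be $x=0$, so that $y=\varepsilon$. We pass to subsequences freely and often omit the index $n$. For tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. For functions on $\mathbb R$, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm.

We use Le Cam's lemmas on contiguity (van der Vaart, 1998, Chapter 6). For a standard normal measure $\gamma$ of any dimension, we use three facts (Bakry, Gentil and Ledoux, 2014):

- the Poincaré inequality $\mathrm{Var}_\gamma F\le\mathbb E_\gamma|\nabla F|^2$;
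- the log-Sobolev inequality $\mathrm{KL}(\mu\|\gamma)\le\frac12\mathbb E_\mu|\nabla\log(\mu/\gamma)|^2$;
- the bound $\gamma(|F-\mathbb E_\gamma F|>t)\le2e^{-t^2/2}$ for 1-Lipschitz $F$.

### A.1 Invariance

The matrix $(\mathbf 1,\mathbf C)$ has full column rank with probability tending to 1, and we work on that event. The first lemma is classical (Fraser, 1968).

**Lemma 1.** *The posterior is almost surely proper. If $x\sim\pi_n$, then, given $\mathbf C$, the vector $\varepsilon(x):=e^{-\zeta}(y-\alpha\mathbf 1-\mathbf C\beta)$ has the law of $\varepsilon$. The same holds for the posterior of $\beta$ when $\alpha=\zeta=0$ is known. Both statements hold for any correctly specified error density.*

*Proof.* Write $\varepsilon=a\mathbf 1+\mathbf Cb+su$, where $s>0$ and $u$ is a unit vector orthogonal to $(\mathbf 1,\mathbf C)$. Given $u$, the density of $(a,b,s)$ is proportional to $s^{n-d-2}f^{\otimes n}(a\mathbf 1+\mathbf Cb+su)$. The vector $\varepsilon(x)$ has the same $u$. Changing variables from $x$ to its coordinates $(a,b,s)$ turns $e^{-n\zeta}f^{\otimes n}(\varepsilon(x))\,dx$ into a multiple of that density. For known $\alpha$ and $\zeta$, condition instead on the projection of $\varepsilon$ orthogonal to $\mathbf C$. ∎

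Any function of $(\mathbf C,\varepsilon(x))$ can thus be studied at the true value instead of at a posterior draw. In particular, fix some coordinates of $x$ at a posterior draw. Up to an affine map, the conditional posterior of the others is distributed as the posterior in the model where those coordinates are known.

### A.2 The function $V$

Let $\Pi\phi(r,\cdot)$ be the residual of $u\mapsto\phi(r+wu)$ after projection on the quadratics in $L^2(\mathcal N(0,1))$. Then $V(w)=\int\mathbb E[\Pi\rho(r,G)^2]f(r)\,dr$. Let $U(w)$ be the same integral without the weight $f$, and set

$$
\Lambda(t):=1-e^{-t^2}(1+t^2+t^4/2)\asymp1\wedge t^6 .
$$

**Lemma 2.** *For $w$ in a bounded interval, $V(w)\asymp U(w)\ge cw^6$, and*

$$
U(w)=\frac1{2\pi}\int_{\xi\neq0}|\hat\rho(\xi)|^2\Lambda(w\xi)\,d\xi. \tag{3}
$$

*In particular, $U$ is increasing and $U(2w)\le CU(w)$.*

*Proof.* A smooth cutoff writes $\rho=\rho_1+\rho_2$, with $\rho_1$ Lipschitz and compactly supported and $\rho_2'''\in L^2$. The map $\phi\mapsto\Pi\phi(\cdot,u)$ is a convolution that annihilates quadratics. The residual of $u\mapsto e^{itu}$ has squared norm $\Lambda(t)$. Plancherel's theorem gives (3), for any function admitting such a decomposition.

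The density $f$ is bounded because $\log f$ is Lipschitz, so $V\le CU$. Outside a large compact set, $\rho_2$ contributes $O(w^6)$ to $U$ and $\rho_1$ contributes an exponentially small amount. On that set, $f$ is bounded below. Hence $U\le CV+Cw^6$.

Finally, keeping only the third Hermite coefficient gives

$$
V(w)\ge\frac{w^6}{6}\int\{\partial_r^3\mathbb E\rho(r+wG)\}^2f(r)\,dr .
$$

If this integral tended to zero along some sequence $w\to0$, then $\rho'''=0$ as a distribution. The Lipschitz function $\rho$ would be affine, which is impossible for a density. Away from zero, $U$ and $V$ are positive and continuous. ∎

### A.3 Sequences with a log-normal defect

We say that positive densities $\pi_n$ have *defect* $v$, with respect to normal densities $\gamma_n$, if $W_n:=\log(\pi_n/\gamma_n)$ satisfies, for every $L$,

$$
\sup_{|s|\le L,\ \|Q\|_{L^2(\gamma_n)}\le L}\Big|\mathbb E_{\gamma_n}e^{i(sW_n+Q)}-e^{-(is+s^2)v/2}\,\mathbb E_{\gamma_n}e^{iQ}\Big|\longrightarrow0. \tag{4}
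$$

Here $Q$ ranges over real polynomials of degree at most 2. For random densities, the convergence is in probability.

By Le Cam's lemmas, $\pi_n$ and $\gamma_n$ are then mutually contiguous, and $W_n\Rightarrow\mathcal N(v/2,v)$ under $\pi_n$. The property is preserved by affine maps. It is preserved by $o(1)$ changes in total variation, by contiguity. It is also preserved by taking a product with a normal density, as one sees by conditioning on the new coordinates. Defect 0 is equivalent to $\mathrm{TV}(\pi_n,\gamma_n)\to0$.

**Lemma 3.** *If $\pi_n$ has defect $v$, and $q_n$ are normal with $\limsup\mathrm{TV}(\pi_n,q_n)<1$, then $W_n\Rightarrow\mathcal N(-v/2,v)$ under $q_n$.*

*Proof.* By contiguity, $\limsup\mathrm{TV}(\gamma_n,q_n)<1$. In coordinates where $\gamma_n$ is standard and $q_n=\mathcal N(m,\Sigma)$, the Hellinger affinity

$$
\det(\Sigma)^{1/4}\det\{(\mathrm{Id}+\Sigma)/2\}^{-1/2}\exp\{-m^T(\mathrm{Id}+\Sigma)^{-1}m/4\}
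$$

is therefore bounded below. It follows that $|m|$, $\|\Sigma-\mathrm{Id}\|$ and $\|\Sigma^{-1}\|_{\rm op}$ are bounded. The quadratic $Q_n=\log(q_n/\gamma_n)$ is then bounded in both $L^2(\gamma_n)$ and $L^2(q_n)$, so $e^{Q_n}$ is uniformly integrable under $\gamma_n$. By (4), $W_n$ and $Q_n$ are asymptotically independent. Tilting by $e^{Q_n}$ thus leaves the limit of $W_n$ unchanged. ∎

### A.4 A criterion for a log-normal defect

Set $\kappa_m:=(-1)^{m-3}\binom{m-1}{2}/m!$. Let $F=\sum_jF_j$ be the Hermite expansion of a smooth function under a standard normal $\gamma$. Then $\mathbb E_\gamma\|\nabla^mF\|^2=m!\sum_j\binom jm\mathbb E_\gamma F_j^2$. The inclusion–exclusion identity $\sum_{m\ge3}m!\,\kappa_m\binom jm=\mathbb 1(j\ge3)$ gives

$$
\sum_{j\ge3}\mathbb E_\gamma F_j^2=\sum_{m\ge3}\kappa_m\,\mathbb E_\gamma\|\nabla^mF\|^2, \tag{5}
$$

provided that the expectations on the right grow at most geometrically in $m$.

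All probabilistic hypotheses of the next lemma are stated under $\pi$, where Lemma 1 is available. Its normal approximation step follows Chatterjee (2009) and Nourdin, Peccati and Reinert (2009). Log-Sobolev inequalities were used to compare posteriors with normal distributions by Kasprzak, Giordano and Broderick (2025) and Katsevich (2023b).

**Lemma 4.** *Let $\pi=e^W\gamma$ be a sequence of probability densities, with $\gamma$ standard normal and $W$ smooth. Suppose that, for a fixed $B\ge1$ and some finite $C_n$, $\sup_x\|\nabla^mW(x)\|\le C_n(B/2)^m$ for all $m\ge3$. Suppose also that, under $\pi$:*

1. *$N:=1+\sum_{m\ge1}B^{-2m}\|\nabla^mW\|^2$ is tight;*
2. *$\|\nabla^2W\|_{\rm op}\to0$ in probability;*
3. *for each $m\ge3$, $\|\nabla^mW\|^2$ converges in probability to a constant $\mu_m$.*

*Then $\pi$ has defect $\bar v:=\sum_{m\ge3}\kappa_m\mu_m$ with respect to normal densities $\gamma'$ whose covariances tend to $\mathrm{Id}$ in operator norm. Moreover,*

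$$
\limsup\mathbb E_{\gamma'}|\nabla\log(\pi/\gamma')|^2\le2\bar v^{2/3}\mu_3^{1/3}. \tag{6}
$$

*Proof.* **Transfer to $\gamma$.** By the Cauchy–Schwarz inequality,

$$
|\nabla N|\le2\sum_{m\ge1}B^{-2m}\|\nabla^mW\|\,\|\nabla^{m+1}W\|\le2BN .
$$

Thus $\log N$ is $2B$-Lipschitz. Let $\pi^*:=\pi/(zN)$, where $z:=\mathbb E_\pi N^{-1}$ is bounded below by hypothesis 1. Since $|\nabla\log(\pi^*/\gamma)|\le3B\sqrt N$, the log-Sobolev inequality gives $\mathrm{KL}(\pi^*\|\gamma)\le9B^2/(2z)$.

Consequently $\pi^*$ is contiguous to $\gamma$. So is $\pi$, because $\pi(E)\le\pi(N>L)+L\pi^*(E)$ for every event $E$. Both $N$ and $W$ are tight under $\pi^*$, so $\gamma(N\le L,|W|\le L)$ is bounded below for some $L$.

Concentration of $\log N$ now bounds every moment of $N$ under $\gamma$. The Poincaré inequality bounds $\mathrm{Var}_\gamma W$, and hence $W$ is tight under $\gamma$. This makes $\gamma$ contiguous to $\pi$. The limits in hypotheses 2 and 3 therefore hold in every $L^p(\gamma)$, $p<\infty$.

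**Normal approximation.** Write $W=Q_0+Z$, where $Q_0$ is the projection of $W$ on the quadratics. By (5) and dominated convergence, $\mathbb E_\gamma Z^2\to\bar v$. We have $\nabla Q_0(x)=\mathbb E_\gamma\nabla W+(\mathbb E_\gamma\nabla^2W)x$. Thus, in every $L^p(\gamma)$, $|\nabla Z|$ is bounded and $\|\nabla^2Z\|_{\rm op}\to0$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup and set $Y:=\int_0^\infty e^{-t}P_t\nabla Z\,dt$. The same two bounds hold for $Y$ and $\nabla Y$. Also, $\mathbb E_\gamma Y=0$ and $\mathbb E_\gamma[ZF]=\mathbb E_\gamma[Y\cdot\nabla F]$ for $F$ in the Gaussian Sobolev space. The Poincaré inequality gives $Y\cdot\nabla Z\to\bar v$ in $L^2(\gamma)$.

For a quadratic $Q$ with Hessian $M$, the variable $Y\cdot\nabla Q$ has mean $\mathbb E_\gamma[ZQ]=0$. Its variance is at most

$$
2\mathbb E_\gamma\big[\|\nabla Y\|_{\rm op}^2|\nabla Q|^2\big]+2\mathbb E_\gamma|MY|^2 .
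$$

A second use of the Poincaré inequality gives $\mathbb E_\gamma|MY|^2\le\|M\|^2\,\mathbb E_\gamma\|\nabla Y\|^2_{\rm op}$. The variance therefore tends to zero, uniformly over bounded $Q$.

Hence $\varphi(s):=\mathbb E_\gamma e^{i(sZ+Q)}$ satisfies $\varphi'(s)=-s\bar v\varphi(s)+o(1)$, uniformly over bounded $s$ and $Q$. This shows that $Z\Rightarrow\mathcal N(0,\bar v)$, asymptotically independently of the quadratics.

**Change of reference.** Let $\gamma'\propto e^{Q_0}\gamma$. The quadratic $Q_0$ is bounded in $L^2(\gamma)$ and $\|\nabla^2Q_0\|_{\rm op}\to0$. So $\gamma'$ is normal with the stated covariance, and $\gamma'/\gamma$ and its reciprocal are bounded in every $L^p(\gamma)$. In particular, the two $L^2$ norms are equivalent on quadratics.

By asymptotic independence, the conclusion about $Z$ also holds under $\gamma'$. Now $\log(\pi/\gamma')$ is $Z$ plus a constant, and contiguity forces that constant to tend to $-\bar v/2$. This proves (4).

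Finally, $\mathrm{Var}_\gamma|\nabla Z|^2\to0$ by the Poincaré inequality, so

$$
\mathbb E_{\gamma'}|\nabla Z|^2=\sum_{j\ge3}j\,\mathbb E_\gamma W_j^2+o(1),
$$

where $W_j$ are the Hermite components of $W$. Hölder's inequality and $j^3\le8j(j-1)(j-2)$ give (6). ∎

We will check the hypotheses jointly over the data and a posterior draw. By Markov's inequality, they then hold uniformly on sets of data of probability arbitrarily close to 1. The conclusions thus hold in probability.

### A.5 Pilot estimates, intercept and scale

We split the sample in two halves, as in Schick (1986). Let $\Delta_1$ and $\Delta_2$ be the slopes of the least-absolute-deviation fits, with intercept, on each half. Ties are resolved by taking the centroid of the minimizers. For an observation $i$, let $\Delta$ be the estimate from the other half, and set

$$
u_i:=c_i^T\Delta,\qquad r_i:=y_i-u_i .
$$

**Lemma 5.** *Suppose that $d=O(n^{2/3})$. Then $|\Delta_1|+|\Delta_2|=O_P(w_n)$. Moreover, there is a data-dependent normal density $q^0$ for $\nu=(\alpha,\zeta)$ such that $\mathrm{TV}(\pi_n,\,q^0\otimes\pi_n^\beta)\to0$ in probability, where $\pi_n^\beta$ is the marginal posterior of $\beta$.*

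*Proof.* Write $w=w_n$. Centre the intercept at the median of $f$, and consider the increment of the average absolute loss from that point. On a sphere of radius $t\le1$, its expectation is at least $ct^2$. By symmetrization and contraction, its largest deviation from that expectation has mean at most $Ctw$. Taking $t=Lw$ and using convexity proves the first claim.

The vectors $\Delta_1$ and $\Delta_2$ are independent, and their laws are invariant under signed permutations of the coordinates. Hence $\Delta_1\cdot\Delta_2=O_P(w^2/\sqrt d)=o_P(n^{-1/2})$. For a smooth compactly supported function $\chi$, define

$$
S_n(\chi):=\frac1n\sum_i\Big\{\chi(r_i)-\tfrac14|\Delta_1-\Delta_2|^2\chi''(r_i)\Big\}.
$$

Given $\Delta$, the difference $\chi(r_i)-\chi(\varepsilon_i)$ has variance $O(|\Delta|^2)$. By symmetry, its mean is $\frac12|\Delta|^2\mathbb E\chi''(\varepsilon)+O(|\Delta|^4)$. Similarly, the average of $\chi''(r_i)$ is $\mathbb E\chi''(\varepsilon)+O_P(w^2+n^{-1/2})$. The terms of order $w^2$ cancel, and $w^4=o(n^{-1/2})$. Therefore

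$$
S_n(\chi)=\frac1n\sum_i\chi(\varepsilon_i)+o_P(n^{-1/2}). \tag{7}
$$

Let $\ell(t):=(\psi(t),\,t\psi(t)-1)^T$ and $\mathcal J:=\mathbb E[\ell\ell^T]$. This matrix is nonsingular, since a linear relation would make $\psi$ zero or unbounded. Take an $\mathbb R^2$-valued $\chi$ close to $\ell$ in $L^2(f)$, and put $\chi_\nu(t):=\chi\{e^{-\zeta}(t-\alpha)\}$.

The derivative of $\nu\mapsto S_n(\chi_\nu)$ converges uniformly near 0 to a continuous limit, whose value at 0 is $-\mathbb E[\chi\ell^T]$. With probability tending to 1, the equation $S_n(\chi_\nu)=\mathbb E\chi(\varepsilon)$ thus has a unique root in a small fixed neighbourhood of 0. By (7), its influence function is $\mathbb E[\chi\ell^T]^{-1}(\chi-\mathbb E\chi)$. We select this root equivariantly, as the one nearest in standardized units to the consistent estimate obtained from the quartiles of the $r_i$. Letting $\chi\to\ell$ slowly enough gives an equivariant estimator

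$$
\tilde\nu=\mathcal J^{-1}\frac1n\sum_i\ell(\varepsilon_i)+o_P(n^{-1/2}).
$$

Let $q^0:=\mathcal N(\tilde\nu,\,D\mathcal J^{-1}D/n)$, with $D=\mathrm{diag}(e^{\tilde\zeta},1)$. The conditional posterior $\pi_n(\nu\mid\beta=0)$ is that of a two-parameter location–scale model.

We apply the classical Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It requires differentiability in quadratic mean with nonsingular information, uniformly consistent tests, and a proper prior with a density that is continuous and positive at the truth. The first condition follows from Assumption 2, and the quartiles provide the tests. For the prior, use the posterior given the first two observations. The theorem yields $\mathrm{TV}\{\pi_n(\nu\mid\beta=0),q^0\}\to0$ in probability.

This distance is invariant under the regression and scale transformations. By Lemma 1, it also tends to zero when $\beta$ is drawn from the posterior, which is the second claim. ∎

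## Appendix B. Proofs

We first treat a known intercept and scale. We then prove Theorem 1, Theorem 2 and Proposition 1.

**Proposition 2.** *Let $\pi^\circ$ be the posterior of $\beta$ when $\alpha=\zeta=0$ is known. Under Assumptions 1 and 2, if $d/\log n\to\infty$ and $v(n,d)\to v<\infty$, then $\pi^\circ$ has defect $v$.*

*Proof.* Write $w=w_n$. By Lemma 2, $nU(w)\le C$ and $w=O(n^{-1/6})$.

**Step 1: separating the frequencies.** Let $\sigma_n$ be the image under $t=w\xi$ of the measure $(n/2\pi)|\hat\rho(\xi)|^2\Lambda(w\xi)\,d\xi$. Its mass is $nU(w)$, so we may assume that it converges vaguely to a finite measure $\sigma$. By dominated convergence,

$$
\delta(\eta):=\int_{|t|\le2/\eta}\eta^2(1+t^2)\,\sigma(dt)\longrightarrow0\qquad\text{as }\eta\to0.
$$

Fix $\eta\in\{1,1/2,1/3,\dots\}$ and let $\lambda:=\eta w$. Choose a kernel $K$ whose Fourier transform is even, smooth, $[0,1]$-valued, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Set

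$$
\bar\rho:=\lambda^{-1}K(\cdot/\lambda)*\rho,\qquad\bar\psi:=\bar\rho',\qquad\omega:=\bar\rho-\rho .
$$

The function $\omega$ has frequencies $|\xi|\ge1/\lambda$, so it has a bounded antiderivative $\Omega\in L^2$. The Lipschitz property, (3) and Bernstein's inequality for band-limited functions give

$$
\|\omega\|_\infty\le C\lambda,\quad\|\omega'\|_\infty\le C,\quad n\|\omega\|_2^2\le C,\quad\|\Omega\|_2\le\lambda\|\omega\|_2, \tag{8}
$$

$$
\|\bar\rho^{(m)}\|_\infty\le C(2/\lambda)^{m-1}\ \ (m\ge1),\qquad\sqrt n\,\|\bar\rho^{(m)}\|_2\le C(2/\lambda)^m\ \ (m\ge3). \tag{9}
$$

These constants do not depend on $\eta$ or $m$.

Let $\bar{\mathbb P}$, $\bar{\mathbb E}$ and $\bar\pi$ be the data law, its expectation and the posterior of $\beta$ when the error density is $\bar f\propto e^{-\bar\rho}$. We have $\bar f/f\to1$ uniformly, and $\bar\psi\to\psi$ boundedly and in $L^2(f)$. For bounded Lipschitz $\phi$ and any $t$, integration by parts gives

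$$
\bar{\mathbb E}\phi'(\varepsilon-t)=\bar{\mathbb E}[\phi(\varepsilon-t)\bar\psi(\varepsilon)],\qquad|\bar{\mathbb E}\phi'(\varepsilon-t)|\le C\|\phi\|_2. \tag{10}
$$

We may assume that, for all $\eta$ and all $m\ge3$, the limits

$$
\mu_m:=\lim nw^{2m}\int(\bar\rho^{(m)})^2f,\qquad s^2:=\lim n\int\omega^2f
$$

exist. Since $t^6/\Lambda(t)\le C(1+t^2)^3$, Plancherel's theorem gives

$$
\eta^6\mu_3\le C\delta(\eta). \tag{11}
$$

Put $T(\beta):=\sum_i\{\omega(y_i-c_i^T\beta)-\bar{\mathbb E}\omega(\varepsilon)\}$. By (8) and (10), $n\{\bar{\mathbb E}\omega(\varepsilon)\}^2\to0$. Expanding the normalizing constant of $\bar f$ gives

$$
\mathcal L(\beta):=\prod_i(f/\bar f)(y_i-c_i^T\beta)=\exp\{T(\beta)-s^2/2+o(1)\}, \tag{12}
$$

with a deterministic remainder. The summands of $T(0)$ tend to zero uniformly, so $T(0)\Rightarrow\mathcal N(0,s^2)$ under $\bar{\mathbb P}$. Hence $\mathbb P$ and $\bar{\mathbb P}$ are mutually contiguous.

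**Step 2: a reference normal distribution.** In Steps 2 and 3 we work under $\bar{\mathbb P}$, and constants may depend on $\eta$. Since $d/\log n\to\infty$, all rows satisfy $|c_i|^2\le2d$ with probability tending to 1. In the moment calculations of these two steps, we replace any other row by zero, which preserves symmetry.

We treat each half of the sample conditionally on the other half, on the event $|\Delta|\le Lw$. By Lemma 5 and contiguity, this event has probability close to 1 for large $L$.

With $z_i:=y_i-c_i^T\beta$, define

$$
\gamma(\beta)\propto\exp\Big[-\sum_i\big\{\bar\psi(r_i)(z_i-r_i)+\tfrac12\bar\psi'(r_i)(z_i-r_i)^2\big\}\Big].
$$

Its precision matrix is $H_1$, where $H_j:=\sum_i\bar\psi'(\varepsilon_i-ju_i)c_ic_i^T$. We claim that

$$
\|H_j/n-I\,\mathrm{Id}\|_{\rm op}\to0\quad\text{in probability},\qquad j=0,1. \tag{13}
$$

By (10), $\bar{\mathbb E}\bar\psi'(\varepsilon-t)$ is bounded, and it tends to $I$ as $n\to\infty$ and $t\to0$. The conditional means therefore have the required limit.

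Let $b:=\|\bar\psi''\|_2$. By (9), $nw^6b^2\le C$. Applying (10) to $\phi=\bar\psi\bar\psi'$ gives

$$
\bar{\mathbb E}\bar\psi'(\varepsilon-t)^2\le C\{\bar{\mathbb E}\bar\psi'(\varepsilon-t)^2\}^{1/2}+Cb,
$$

so this expectation is at most $C(1+b)$. The centred summands of $H_j/n$ thus have norms at most $a_1=Cw$. The sum of their expected squares has norm at most $a_2=Cw^2(1+b)=O(w^2+d^{-1/2})$.

The matrix Bernstein inequality (Tropp, 2015) bounds the expected norm of their sum by $C\{\sqrt{a_2\log(2d)}+a_1\log(2d)\}$. This tends to zero, proving (13). In particular, $\gamma$ is a normal density with probability tending to 1.

**Step 3: the smooth part.** We apply Lemma 4 to $W=\log(\bar\pi/\gamma)$, in coordinates where $\gamma$ is standard. By (13), this change of coordinates multiplies the norm of an $m$th derivative by $\{1+o_P(1)\}^m(nI)^{-m/2}$, uniformly in $m$. The pilots are equivariant, so Lemma 1 lets us evaluate all derivatives at $\beta=0$.

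For the first two derivatives,

$$
\nabla W(0)=\sum_ic_i\int_0^{u_i}t\,\bar\psi''(\varepsilon_i-t)\,dt,\qquad
\nabla^2W(0)=-\sum_ic_ic_i^T\int_0^{u_i}\bar\psi''(\varepsilon_i-t)\,dt .
$$

Given $u_i=u$, the two integrals have second moments $O(b^2u^4)$ and $O(b^2u^2)$. By (10) with $\phi=\bar\psi''$, their means are

$$
\tfrac12u^2\,\bar{\mathbb E}\bar\psi''(\varepsilon)+O(b|u|^3)\qquad\text{and}\qquad u\,\bar{\mathbb E}\bar\psi''(\varepsilon)+O(bu^2).
$$

The leading terms do not contribute, because $c_iu_i^2$ and $c_ic_i^Tu_i$ have mean zero by symmetry. Testing against unit vectors shows that a summand of $\nabla W(0)$ has a mean of norm $O(bw^3)$. Likewise, a summand of $\nabla^2W(0)$ has a mean of operator norm $O(bw^2)$.

For each half of the sample, the second moments of its contributions to $n^{-1/2}\nabla W(0)$ and $n^{-1}\nabla^2W(0)$ are therefore at most

$$
Cb^2(dw^4+nw^6)\qquad\text{and}\qquad Cb^2(d^2w^2/n+dw^4).
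$$

Both are bounded, since $d=Inw^2$. Also $\nabla^2W(0)=H_1-H_0$, so (13) gives hypothesis 2.

For $m\ge3$, put $h_m:=w^m\bar\rho^{(m)}$. Up to sign, $(nI)^{-m/2}\nabla^mW(0)$ equals

$$
T_m:=\sum_ih_m(\varepsilon_i)\,(c_i/\sqrt d)^{\otimes m}.
$$

Its mean vanishes for odd $m$. For even $m\ge4$, (10) gives $|\bar{\mathbb E}h_m|\le Cw\|h_{m-1}\|_2$. We also have $\mathbb E(c_1\cdot c_2/d)^m\le C2^m/d^2$. Hence $\|\bar{\mathbb E}T_m\|^2\le C^m/d$.

Together with (9), this gives $\bar{\mathbb E}\|T_m\|^2\le C^m$. Hypothesis 1 follows for large $B$. The global derivative bound required by Lemma 4 follows from (9).

For fixed $m$, let $Y_i$ be the centred summands of $T_m$. The sum $\sum_i\|Y_i\|^2$ has mean tending to $\mu_m$ and variance $O(\|h_m\|_\infty^2)=o(1)$. The sum $\sum_{i\ne j}\langle Y_i,Y_j\rangle$ has second moment at most

$$
2n^2(\bar{\mathbb E}h_m^2)^2\,\mathbb E(c_1\cdot c_2/d)^{2m}=o(1).
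$$

This proves hypothesis 3.

Thus $\bar\pi$ has defect $\bar v=\sum_m\kappa_m\mu_m$ with respect to some $\gamma'$. Now apply (5) in dimension one to $u\mapsto\bar\rho(r+wu)$ and integrate against $f$. Since $\mathbb Ef(t-wG)/f(t)\to1$ uniformly in $t$, we obtain

$$
\bar v=\lim n\int\mathbb E[\Pi\bar\rho(r,G)^2]f(r)\,dr\le C, \tag{14}
$$

with $C$ independent of $\eta$. Write $\bar W:=\log(\bar\pi/\gamma')$. In the original coordinates, (6) and (11) give

$$
\frac{\eta^2}{n}\,\mathbb E_{\gamma'}|\nabla\bar W|^2\le C\delta(\eta)^{1/3}+o_P(1). \tag{15}
$$

**Step 4: the rough part.** From here on, constants do not depend on $\eta$. Define the vector field

$$
X(\beta):=-\frac1d\sum_i\Omega(y_i-c_i^T\beta)\,c_i .
$$

At $\beta=0$,

$$
\operatorname{div}X+X\cdot\nabla\log\bar\pi=\sum_i\frac{|c_i|^2}{d}(\omega-\Omega\bar\psi)(\varepsilon_i)-\frac1d\sum_{i\ne j}\Omega(\varepsilon_i)\bar\psi(\varepsilon_j)\,c_i\cdot c_j,
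$$

$$
X\cdot\nabla T=\sum_i\frac{|c_i|^2}{d}(\Omega\omega')(\varepsilon_i)+\frac1d\sum_{i\ne j}\Omega(\varepsilon_i)\omega'(\varepsilon_j)\,c_i\cdot c_j .
$$

The rows are centred and independent, and $\bar\psi$ and $\omega'$ are bounded. The second moments of both off-diagonal terms, as well as $n\bar{\mathbb E}|X|^2$, are therefore at most $Cn^2\|\Omega\|_2^2/d\le C\eta^2$.

By (10), $\bar{\mathbb E}(\omega-\Omega\bar\psi)=0$. The first diagonal sum then differs from $T$ by a centred variable of variance $O(1/d+\lambda^2)$. The second diagonal sum has variance $O(\lambda^2)$. By (10) again, its mean is $-n\bar{\mathbb E}\omega^2+n\bar{\mathbb E}[\Omega\omega\bar\psi]$, which tends to $-s^2$.

By Lemma 1, the three variables

$$
T-\operatorname{div}X-X\cdot\nabla\log\bar\pi,\qquad X\cdot\nabla T+s^2,\qquad\sqrt n\,|X| \tag{16}
$$

have $L^2$ norms at most $C\eta+o(1)$, jointly over the data and $\beta\sim\bar\pi$.

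Let $\chi$ be smooth and compactly supported, let $Q$ be quadratic, and set $F:=e^{i(\theta T+Q)}\chi(\bar W)$. Integration by parts gives

$$
\mathbb E_{\bar\pi}[F(\operatorname{div}X+X\cdot\nabla\log\bar\pi)]=-\mathbb E_{\bar\pi}[X\cdot\nabla F].
$$

The ratio $\bar\pi/\gamma'$ is bounded on the support of $\chi(\bar W)$. We can thus bound the terms containing $\nabla Q$ and $\nabla\bar W$ by the Cauchy–Schwarz inequality, (15) and (16). For $\varphi(\theta):=\mathbb E_{\bar\pi}F$, this yields

$$
|\varphi'(\theta)+\theta s^2\varphi(\theta)|\le C_{\chi,L}\{\eta+\delta(\eta)^{1/6}\}\,\Xi_n+o_P(1), \tag{17}
$$

uniformly over $|\theta|\le L$ and $\|Q\|_{L^2(\gamma')}\le L$. Here $\Xi_n$ is a function of the data with $\limsup\bar{\mathbb E}\Xi_n^2\le C$.

**Step 5: the variances add.** In this step, inner products and unmarked norms are those of $L^2(f\otimes\mathcal N(0,1))$. We have $V(w)=\|\Pi\bar\rho-\Pi\omega\|^2$.

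The function $(r,u)\mapsto\omega(r+wu)$ has squared norm $\{s^2+o(1)\}/n$. By Plancherel's theorem, its projection on the quadratics in $u$ has squared norm at most $C\{1-\Lambda(1/\eta)\}/n$.

For the cross term, integration by parts in $r$ gives

$$
\langle\Pi\bar\rho,\Pi\omega\rangle=-\mathbb E\int\Omega(r+wG)\,\{\partial_r\Pi\bar\rho(r,G)-\psi(r)\Pi\bar\rho(r,G)\}f(r)\,dr .
$$

By (8) and Plancherel's theorem, $n$ times its absolute value is at most $C\sqrt{\delta(\eta)}+o(1)$. Combining these estimates with (14) shows that $\bar v+s^2\to v$ as $\eta\to0$.

**Step 6: conclusion.** Pass to a subsequence of $\eta$ along which $\bar v\to v_1$ and $s^2\to v_2$, so that $v_1+v_2=v$. Let $\eta=\eta_n\to0$ slowly enough that the preceding $o(1)$ and $o_P(1)$ terms still vanish. It suffices to arrange this for integer $L$ and a countable dense family of functions $\chi$.

Then $\bar\pi$ has defect $v_1$. By (17), $T\Rightarrow\mathcal N(0,v_2)$ under $\bar\pi$, asymptotically independently of $(\bar W,Q)$, uniformly over bounded $Q$. The same holds under $\gamma'=e^{-\bar W}\bar\pi$, by contiguity.

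Now $\pi^\circ=\mathcal L\bar\pi/M$, where $M:=\mathbb E_{\bar\pi}\mathcal L$. By (12) and Fatou's lemma, $(1-M)_+\to0$ in probability. Lemma 1 gives $\bar{\mathbb E}M=1$, so $M\to1$ in probability. Therefore

$$
\log(\pi^\circ/\gamma')=\bar W+T-v_2/2+o_P(1).
$$

Thus $\pi^\circ$ has defect $v_1+v_2=v$ in $\bar{\mathbb P}$-probability. Since (12) still gives contiguity, the same holds in $\mathbb P$-probability. ∎

**Proof of Theorem 1.** We may assume that $v(n,d)\to v\in[0,\infty]$, and that either $d/\log n\to\infty$ or $d=O(\log n)$.

*Case 1: $v<\infty$ and $d/\log n\to\infty$.* Lemma 2 gives $d=O(n^{2/3})$. Draw $\nu$ from its posterior. By Lemma 1 and Proposition 2, $\pi_n(\beta\mid\nu)$ has defect $v$. By Lemma 5, it is within $o_P(1)$ of $\pi_n^\beta$ in total variation, and $\pi_n$ is within $o_P(1)$ of $q^0\otimes\pi_n^\beta$. Hence $\pi_n$ has defect $v$ with respect to some $\gamma_n$, and

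$$
\mathrm{TV}(\pi_n,\gamma_n)=\mathbb E_{\gamma_n}(1-e^{W_n})_+\longrightarrow2\Phi(\sqrt v/2)-1 .
$$

If $v>0$, consider any other normal densities $q_n$ whose distance to $\pi_n$ stays below 1 in the limit. Lemma 3 shows that $\pi_n(W_n>0)-q_n(W_n>0)$ tends to the same value. No normal density can therefore do better.

*Case 2: $d=O(\log n)$.* By Assumption 3, $v=0$, and there is a sequence $d'\ge d$ with $d'/\log n\to\infty$ and $v(n,d')\to0$. By Case 1, the posterior with $d'$ covariates is within $o_P(1)$ of a normal distribution. Condition both on the last $d'-d$ slopes. Conditionals of a normal distribution are normal, and the posterior mean of the conditional distance is at most twice the joint distance. Lemma 1 then shows that the posterior with $d$ covariates has defect 0.

*Case 3: $v=\infty$.* Fix a large $L$. By Lemma 2 and Assumption 3, there is a sequence $d'\le d$ with $L\le v(n,d')\le CL$, and necessarily $d'/\log n\to\infty$. Let $b$ denote the last $d-d'$ slopes and put $\epsilon:=3\Phi(-\sqrt L/2)$.

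By Case 1 and Lemma 1, there is a set of values of $b$, of posterior probability $1-o_P(1)$, on which $\pi_n(\cdot\mid b)$ is at distance at least $1-\epsilon$ from every normal distribution. For a normal $q$, let $E$ be the event that $b$ belongs to this set and $\pi_n(\cdot\mid b)>q(\cdot\mid b)$. Then $q(E)\le\epsilon$ and $\pi_n(E)\ge1-\epsilon-o_P(1)$, uniformly in $q$. Letting $L\to\infty$ completes the proof. ∎

**Proof of Theorem 2.** Since $\psi$ is bounded and $f'\in L^1$, we have $|\mathbb E\psi(\varepsilon+t)|\le C|t|$. Hence $\mathrm{KL}\{f(\cdot-t)\,\|\,f\}\le Ct^2$. For each model, the true data law thus has bounded Kullback–Leibler divergence from the law in which the omitted coefficients are zero. It is therefore contiguous to that law, and the conclusions of the previous proof apply to both posteriors.

For all proposals,

$$
a(R;q_k,q_{k'})\le(1\vee R)\big[1-\max\{\mathrm{TV}(\pi_k,q_k),\mathrm{TV}(\pi_{k'},q_{k'})\}\big]. \tag{18}
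$$

This settles the case where $v(n,d_k)+v(n,d_{k'})\to\infty$. Otherwise, we may assume that the posteriors have defects with sum $v<\infty$, with respect to $\gamma_k$ and $\gamma_{k'}$. Let $W_k$ and $W_{k'}$ be the corresponding log-ratios, and set $S:=W_{k'}(x')-W_k(x)$.

By (18), it suffices to consider proposals whose distances to the posteriors stay below 1 in the limit. By Lemma 3,

$$
S\Rightarrow\mathcal N(-v/2,v)\ \text{ under }\pi_k\otimes q_{k'},\qquad S\Rightarrow\mathcal N(v/2,v)\ \text{ under }q_k\otimes\pi_{k'} .
$$

For $v>0$, it follows that

$$
a(R;q_k,q_{k'})\le(\pi_k\otimes q_{k'})(S>-\log R)+R\,(q_k\otimes\pi_{k'})(S\le-\log R)\longrightarrow A(R,v).
$$

For $v=0$, we use the bound $a\le1\wedge R$. The pair $(\gamma_k,\gamma_{k'})$ attains the limit, because its mean acceptance probability is $\mathbb E[1\wedge Re^S]$. Both $a$ and $A$ are 1-Lipschitz in $R$, so the convergence is uniform on $(0,R_0]$. ∎

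**Proof of Proposition 1.** Write

$$
\rho(t)=\rho_0(t)+\sum_j\big\{b_j(t-t_j)_++\tfrac12b_j'(t-t_j)_+^2\big\},\qquad\rho_0'''\in L^2 .
$$

For the fixed weight $f$, $\sqrt V$ is a Hilbert seminorm of $\rho$. We evaluate its square on each term.

For $\rho_0$, the third Hermite coefficient contributes $\frac16w^6\{\int(\rho_0''')^2f+o(1)\}$. The higher coefficients contribute $o(w^6)$, by Plancherel's theorem and dominated convergence.

For $(t-t_j)_+^p/p!$, with $p=1,2$, the inner expectation in the definition of $V$ has the form $w^{2p}D_p\{(r-t_j)/w\}$. By (3) and the identity $\Lambda'(t)=t^5e^{-t^2}$,

$$
\int D_p=\frac1{2\pi}\int\frac{\Lambda(t)}{t^{2p+2}}\,dt=\frac1{\pi(2p+1)}\int_0^\infty t^{4-2p}e^{-t^2}\,dt .
$$

This equals $1/(12\sqrt\pi)$ for $p=1$ and $1/(10\sqrt\pi)$ for $p=2$. The squared seminorm of this term is therefore asymptotic to $w^{2p+1}f(t_j)\int D_p$.

Terms with different $t_j$ concentrate near different points and are asymptotically orthogonal. Keeping the terms of lowest order in $w$ and substituting in (2) gives the three formulas. In every case $V(w)=O(w^3)$, which implies Assumption 3. ∎
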